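# Real Boosting from Two Means, with an Application to Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting linear separators and growing decision trees are two instances of one algorithm, as shown by [Henry *et al.*, 2007]. This paper gives a simpler, self-contained proof of their result. The algorithm's weight update is an *arithmetic* mean of the two multipliers of discrete AdaBoost, and its exponential loss is, up to normalization, their *geometric* mean. Comparing the means gives the general margin bound. The case where they coincide gives the theorem on trees. As an application, we prove the boosting property for oblique decision trees, whose proof the original paper omits.

## 1 Introduction

A boosting algorithm turns hypotheses that barely beat random guessing into an accurate classifier. AdaBoost does so by reweighting examples and taking a vote [Freund and Schapire, 1997]. Top-down tree induction does so by splitting leaves to reduce an impurity [Kearns and Mansour, 1999]. Both are covered by the algorithm G² of [Henry *et al.*, 2007]. Its main guarantee is a margin bound valid for every shape of classifier (their Theorem 1), and a companion result identifies its loss on trees with the impurity of Kearns and Mansour (their Theorem 2).

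The existing proofs are separate from each other. The margin bound is imported from [Nock and Nielsen, 2006; 2007], where it rests on an auxiliary inequality in two variables. The tree result is obtained by expanding the weights of each class into products, sorted by the signs of the weak hypotheses. A later unification covers many more losses, but uses another update and has rates polynomial in the inverse error [Mansour *et al.*, 2022].

We replace both arguments by one rewriting of the update, after which the only inequality needed is the one between two-term arithmetic and geometric means. Section 2 fixes notation and Section 3 states the results. Section 4 compares the proofs, credits their ingredients and treats oblique trees. All proofs are in the appendix, and theorem numbers match those of [Henry *et al.*, 2007].

## 2 Definitions and problem statement

Let $\mathcal S=\{s_i=\langle \boldsymbol x_i,y_i\rangle: i=1,\dots,m\}$ be a sample from $\mathcal X\times\{-1,+1\}$, with a distribution $\boldsymbol w_1$. Examples of weight zero keep that weight and contribute to no sum below, so we ignore them. For $\mathcal S'\subseteq\mathcal S$, write $w_{t,\mathcal S'}$ for its total weight under $\boldsymbol w_t$, and $w^{+}_{t,\mathcal S'}$, $w^{-}_{t,\mathcal S'}$ for the weights of its two classes. The weighted error $\varepsilon(H,\boldsymbol w_1)$ of $\mathrm{sign}(H)$ is at most the exponential loss
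$$\varepsilon_{\exp}(H,\boldsymbol w_1)=\sum_i w_{1,i}\,e^{-y_iH(\boldsymbol x_i)} .$$

The classifier is assembled from weak hypotheses $h_1,\dots,h_T:\mathcal X\to\mathbb R$.

> (assumption **A**) Each observation $\boldsymbol x$ has a non-empty *path* $g(\boldsymbol x)\subseteq\{1,\dots,T\}$, and $H_T(\boldsymbol x)=\sum_{t\in g(\boldsymbol x)}\alpha_th_t(\boldsymbol x)$.

Let $\mathcal P$ be the set of paths. Let $\mathcal S_p$ contain the examples whose path is $p$, and $\mathcal S_t$ those whose path contains $t$. A linear separator has the single path $\{1,\dots,T\}$. Trees are described as follows.

> (assumption **B**) Every $h_t$ is constant, and $\mathcal P$ consists of the root-to-leaf paths of a rooted tree on $\{1,\dots,T\}$, of any arity, in which parents precede their children.

In round $t$, G² obtains $h_t$ from a weak learner run on $(\mathcal S_t,\boldsymbol w_t)$. With $h_t^\star=\max_{s_i\in\mathcal S_t}|h_t(\boldsymbol x_i)|>0$, it computes, for $s_i\in\mathcal S_t$,
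$$u_{t,i}=\frac{y_ih_t(\boldsymbol x_i)}{h_t^\star}\in[-1,1],\qquad \mu_t=\frac{\sum_{s_j\in\mathcal S_t}w_{t,j}u_{t,j}}{w_{t,\mathcal S_t}},\qquad \alpha_t=\frac1{2h_t^\star}\ln\frac{1+\mu_t}{1-\mu_t},$$
$$w_{t+1,i}=w_{t,i}\,\frac{1-\mu_tu_{t,i}}{1-\mu_t^2}. \tag{1}$$
Weights outside $\mathcal S_t$ do not change.

If $|\mu_t|=1$, then $u_{t,i}=\mu_t$ throughout $\mathcal S_t$ and (1) reads $0/0$. In that case we leave the weights unchanged. Every example of $\mathcal S_t$ then has $y_i\alpha_th_t(\boldsymbol x_i)=+\infty$.

The quantity to be bounded is the *margin error*
$$\nu_{\boldsymbol w_1,H_T,\theta}=\sum_{i\,:\,\tanh(y_iH_T(\boldsymbol x_i)/2)\le\theta}w_{1,i}.$$

## 3 Boosting properties from one identity

Call $r_i=(1+u_{t,i})/2\in[0,1]$ the fraction of $s_i$ that $h_t$ gets right. For $|\mu_t|<1$, update (1) is
$$\frac{w_{t+1,i}}{w_{t,i}}\;=\;r_i\cdot\frac1{1+\mu_t}\;+\;(1-r_i)\cdot\frac1{1-\mu_t}. \tag{2}$$
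Discrete AdaBoost multiplies right examples by $1/(1+\mu_t)$ and wrong ones by $1/(1-\mu_t)$. Thus G² applies the same rule to fractions of examples. Everything we need about one round can be read from (2).

**Lemma 1** *In every round $t$:*

*(a) each $s_i\in\mathcal S_t$ satisfies $w_{t,i}\,e^{-y_i\alpha_th_t(\boldsymbol x_i)}\le w_{t+1,i}\sqrt{1-\mu_t^2}$, with equality if $u_{t,i}=\pm1$;*

*(b) the weight of $\mathcal S_t$ is preserved, and if $h_t$ is constant and $\mathcal S_t$ contains both classes, then $w^+_{t+1,\mathcal S_t}=w^-_{t+1,\mathcal S_t}$.*

(proof in appendix). Part (a) alone gives the main theorem.

**Theorem 1** *Under (**A**), for all $T\ge1$ and $\theta\in[-1,+1]$,*
$$\nu_{\boldsymbol w_1,H_T,\theta}\le\frac{1+\theta}{1-\theta}\sum_{p\in\mathcal P}w_{T+1,\mathcal S_p}\prod_{t\in p}\sqrt{1-\mu_t^2},$$
*where the right-hand side is read as $+\infty$ for $\theta=1$.*

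(proof in appendix). To get a rate, consider the weak learning assumption:

> (WLA) $|\mu_t|\ge\gamma>0$ in every round.

By Lemma 1(b), the numbers $w_{T+1,\mathcal S_p}$ sum to one. Since $\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$, the WLA gives
$$\nu_{\boldsymbol w_1,H_T,\theta}\le\frac{1+\theta}{1-\theta}\,\exp\Big(-\frac{\gamma^2}2\min_{p\in\mathcal P}|p|\Big). \tag{3}$$

Constant hypotheses have $u_{t,i}=\pm1$, so trees fall in the equality case of Lemma 1(a).

**Theorem 2** *Under (**A**) and (**B**), if the path of $\boldsymbol x$ ends at leaf $t$, then*
$$H_T(\boldsymbol x)=\frac12\ln\frac{w^+_{1,\mathcal S_t}}{w^-_{1,\mathcal S_t}}.$$
*Moreover, with $f(z)=2\sqrt{z(1-z)}$,*
$$\varepsilon_{\exp}(H_T,\boldsymbol w_1)=\sum_{t\text{ leaf}}2\sqrt{w^+_{1,\mathcal S_t}w^-_{1,\mathcal S_t}}=\sum_{t\text{ leaf}}w_{1,\mathcal S_t}\,f\!\left(\frac{w^+_{1,\mathcal S_t}}{w_{1,\mathcal S_t}}\right). \tag{4}$$

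(proof in appendix).

## 4 Discussion

### 4.1 AdaBoost and top-down induction as equality cases

With a single path and hypotheses valued in $\{-1,+1\}$, equality in Lemma 1(a) is the update rule of discrete AdaBoost. On trees, the last sum in (4) is the impurity of [Kearns and Mansour, 1999], so choosing splits to minimize the exponential loss is their algorithm. In both classical algorithms, every example is wholly right or wholly wrong in each round, and the two means agree.

### 4.2 Earlier proofs

Lemma 1(a) is not a new inequality. It is a rearrangement of
$$1-ab\ge\sqrt{1-a^2}\,\exp\Big(-\frac b2\ln\frac{1+a}{1-a}\Big),\qquad |a|<1,\ |b|\le1, \tag{5}$$
the auxiliary result of [Nock and Nielsen, 2007]. It is also a form of the chord bound on the exponential used by [Freund and Schapire, 1997; Schapire and Singer, 1999].

The earlier route to the results of Section 3 takes four separate arguments. Here all four come from (2).

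| Earlier argument | Here |
|---|---|
| Introduce (5) and verify it by convexity | Replace the arithmetic mean (2) by the geometric mean |
| Check that the weights stay normalized | Sum the two terms of (2) over the examples |
| Check that constant hypotheses balance the classes | The same two sums |
| Expand both class weights into products sorted by sign, divide, and reassemble $H_T$ | Not needed: use equality in the proof of Theorem 1 |

For Theorem 1 taken alone, the saving is modest. Its earlier proof was already short, we keep the usual telescoping along a path, and the inequality of the means is itself equivalent to convexity of the exponential. What disappears is the need to find (5) and analyze its right-hand side. The larger saving is that Theorem 2 no longer needs its own analysis of the weights.

Other ingredients also have precedents. An update that averages AdaBoost's multipliers appears in [Grossmann, 2006], for randomized weak classifiers. It is classical that AdaBoost leaves half of the weight on the last hypothesis's mistakes. The optimal value of the exponential loss on a cell of a partition, and its link to the Kearns–Mansour criterion, are in [Schapire and Singer, 1999].

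### 4.3 Oblique decision trees

The algorithm BoostODT of [Henry *et al.*, 2007] uses G² at two levels, on $\mathcal X\subseteq\mathbb R^n$. We make its description precise as follows.

An outer run grows a binary tree satisfying (**B**), level by level, to depth $d\ge1$. The tree has at most $T_2=2^d-1$ internal nodes. Leaves containing one class are not split.

At any other leaf, an inner run starts from the current outer weights on that leaf, normalized. It builds a linear separator from $T_1$ decision stumps, and the sign of this separator is the split. If a stump has $|\mu_t|=1$, it separates the classes and is used as the split at once. The WLA is assumed for the inner runs only.

**Theorem 3** *If $T_1\ge6/\gamma^2$, the output $H$ of BoostODT satisfies*
$$\varepsilon(H,\boldsymbol w_1)\le\exp\big(-\gamma^2\,T_1\log_2(T_2+1)/8\big). \tag{6}$$
*BoostODT is a boosting algorithm. More precisely, run it on $m$ independent draws from a distribution, with uniform $\boldsymbol w_1$ and $T_1=\lceil 8\gamma^{-2}\ln(3m)\rceil$. A sample size polynomial in $1/\epsilon$, $1/\gamma$, $T_2$, $\log n$ and $\log(1/\delta)$ gives true error at most $\epsilon$ with probability at least $1-\delta$.*

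(proof in appendix). The proof contracts the loss at each split, as in [Kearns and Mansour, 1999] and, for nested trees, [Grossmann, 2006].

Bound (6) gives the sufficient condition $T_1\log T_2=\Omega(\gamma^{-2}\log(1/\epsilon))$ announced in [Henry *et al.*, 2007], provided $T_1\ge6/\gamma^2$. Some such proviso is necessary. Take the positive example $(1,1,1)$ with weight $1/2$, and its three neighbors in $\{-1,+1\}^3$ as negative examples of weight $1/6$ each. Let $T_1=3$, and let the weak learner return the three coordinates in order.

The values of $\mu_t$ are then $1/3$, $1/4$, $4/15$, so the WLA holds. The values of $e^{2\alpha_t}$ are $2$, $5/3$, $19/11$. Each is smaller than the product of the other two, so the separator is positive on all four examples. The split separates nothing, and the error remains $1/2$ however often it is repeated.

## 5 Conclusion

Once the update of G² is written as a mean, its analysis reduces to comparing that mean with the geometric one. The inequality gives the margin bound for every classifier satisfying (**A**). The equality case accounts for discrete AdaBoost and for decision trees. Using one inside the nodes and the other on the tree gives boosting for oblique decision trees.

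## 6 Appendix

**Proof of Lemma 1.** Suppose $|\mu_t|<1$.

(a) The arithmetic mean (2) is at least the corresponding geometric mean:
$$\frac{w_{t+1,i}}{w_{t,i}}\ \ge\ (1+\mu_t)^{-\frac{1+u_{t,i}}2}(1-\mu_t)^{-\frac{1-u_{t,i}}2}\ =\ \frac{e^{-y_i\alpha_th_t(\boldsymbol x_i)}}{\sqrt{1-\mu_t^2}}.$$
The means are equal when $r_i\in\{0,1\}$.

(b) By the definition of $\mu_t$, the right fractions weigh $\sum_{s_i\in\mathcal S_t}w_{t,i}r_i=w_{t,\mathcal S_t}(1+\mu_t)/2$, and the wrong fractions weigh $w_{t,\mathcal S_t}(1-\mu_t)/2$. So (2) brings each total to $w_{t,\mathcal S_t}/2$. When $h_t$ is constant, these are the weights of the two classes.

If $|\mu_t|=1$, both sides of (a) vanish and the weights do not move. A constant $h_t$ then forces $\mathcal S_t$ to contain a single class, so (b) holds too. ∎

**Proof of Theorem 1.** Put $Z_p=\prod_{t\in p}\sqrt{1-\mu_t^2}$. The weight of $s_i\in\mathcal S_p$ changes only in rounds $t\in p$. Multiplying Lemma 1(a) over these rounds gives
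$$w_{1,i}\,e^{-y_iH_T(\boldsymbol x_i)}\le w_{T+1,i}\,Z_p. \tag{7}$$
For $\theta<1$, an example counts in the margin error exactly when $e^{y_iH_T(\boldsymbol x_i)}\le\frac{1+\theta}{1-\theta}$. By (7), it then has $w_{1,i}\le\frac{1+\theta}{1-\theta}\,w_{T+1,i}Z_p$. Summing over these examples proves the theorem. ∎

**Proof of Theorem 2.** Let $p$ be the path to leaf $t$, so that $\mathcal S_t=\mathcal S_p$, and let $c$ be the value of $H_T$ on this leaf. All hypotheses are constant, so (7) is an equality.

Suppose $\mathcal S_t$ contains both classes. Round $t$ balances them by Lemma 1(b), and no later round affects them. Summing (7) over each class therefore gives
$$w^+_{1,\mathcal S_t}\,e^{-c}=w^-_{1,\mathcal S_t}\,e^{c}.$$
This determines $c$ as stated. The two equal sides have product $w^+_{1,\mathcal S_t}w^-_{1,\mathcal S_t}$, so their sum, which is the loss of the leaf, is $2\sqrt{w^+_{1,\mathcal S_t}w^-_{1,\mathcal S_t}}$.

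If $\mathcal S_t$ contains only class $y$, then $|\mu_t|=1$, so $yc=+\infty$ and the loss is zero. Both formulas hold again. Summing over the leaves gives (4). ∎

**Proof of Theorem 3.** Put $\eta=e^{-\gamma^2T_1/2}<1/2$. Consider a leaf about to be split, with value $c$ and loss $\Lambda$. By (3) with $\theta=0$, the inner separator misclassifies at most a fraction $\eta$ of the leaf's current weight. As the classes are balanced, both children are non-empty.

By equality in (7), the current weights on the leaf are proportional to the losses $w_{1,i}e^{-y_ic}$. The misclassified examples thus carry loss at most $\eta\Lambda$. If the children were given the values $c\pm\frac12\ln(1/\eta)$, following the sign of the separator, their total loss would be at most
$$\Lambda\sqrt\eta+\frac{\eta\Lambda}{\sqrt\eta}=2\sqrt\eta\,\Lambda\le e^{-\gamma^2T_1/8}\Lambda,$$
because $\gamma^2T_1/8\ge3/4>\ln2$. Their actual loss is no larger, by Theorem 2 and the inequality $2\sqrt{w^+w^-}\le w^+e^{-z}+w^-e^{z}$, valid for all real $z$.

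Leaves with one class have zero loss, and the root has loss at most one. After $d=\log_2(T_2+1)$ levels, we obtain (6).

For the true error, we use two standard facts [Blumer *et al.*, 1989].

- Halfspaces of $\mathbb R^k$ label $N$ points in at most $(N+1)^{k+1}$ ways.
- Suppose a class, satisfying the usual measurability conditions, labels any $N$ points in at most $\Pi(N)$ ways. For $m\ge8/\epsilon$, the probability that some member fits $m$ independent examples perfectly yet has true error above $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$.

With the stated $T_1$, the right-hand side of (6) is below $1/m$, so $H$ fits the sample perfectly.

On $N$ points there are at most $n(N+1)$ distinct tests $x_j\le\tau$. A split is a halfspace in the indicators of $T_1$ such tests, so it has at most $(n(N+1))^{T_1}(N+1)^{T_1+1}$ behaviors. Pad the tree to a complete one, whose leaves have $2^{T_2+1}$ labelings. This gives $\Pi(N)\le(n(N+1))^{5T_1T_2}$, and hence
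$$\log\Pi(2m)=O\big(T_2\,\gamma^{-2}\log m\,\log(nm)\big).$$
A sample size polynomial in the stated parameters therefore makes $2\Pi(2m)2^{-\epsilon m/2}\le\delta$. Finally, the algorithm makes at most $T_1T_2$ calls to the weak learner and $O(mT_1T_2)$ further operations. ∎
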